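# A short proof of the statistical properties of b-adic diaphonies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Seri's theorem on the b-adic diaphony of $N$ independent uniform points in $[0,1)^d$. The theorem comprises a strong law, a law of the iterated logarithm, a lower bound, convergence to a weighted sum of chi-squared variables, and a rate of order $1/N$ for this convergence. The rate was originally deduced from the theory of Bentkus and Götze for degenerate U-statistics. We obtain it from two lemmas, proved in full, by using the self-similarity of the kernel. The constant in our rate is polynomial in $(b+1)^d$, and our lower bound does not require the base $b$ to be prime.

## 1. Introduction

The b-adic diaphony measures how far a finite set of points in $[0,1)^d$ is from being equidistributed. It is the Walsh analogue of Zinterhof's diaphony [22], defined in [14] for $b=2$ and in [11] for general $b$. Limit laws for diaphonies of random points were studied in [12, 17]. For independent uniform points, Seri [21, Theorem 3.1] determined the almost sure behavior of the b-adic diaphony and its limit law, and bounded the distance to the limit by a multiple of $1/N$.

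The proof in [21] rests on four outside results: the limit theorem for degenerate V-statistics [20], Dehling's law of the iterated logarithm [6], the lower bound of Cristea and Pillichshammer [5], and the main theorem of Bentkus and Götze [1]. Most of the difficulty lies in the last of these, which comes from a 68-page paper. Like the related bounds for quadratic forms (see [10]), it uses methods connected with the lattice point problem. The earlier method of Götze [9] gives $N^{-1+\epsilon}$, and reaches $N^{-1}$ under additional smoothness conditions (see also [2]). The recent bounds of [18] assume only three moments and stop at $N^{-1/2}$.

Our aim is to prove the whole theorem without these results. The main observation is that the characteristic function of the scaled diaphony decays like $\exp(-c_{b,d}\sqrt{|t|})$ on the entire range $|t|\le N$. Such a bound fails for general quadratic statistics, whose characteristic functions can return to $1$ at frequencies of order $N$. It holds here because the cube can be cut into about $\sqrt{|t|}$ slabs that do not interact, each carrying a rescaled copy of the same kernel. Once this is known, Taylor's formula gives the rate. The only probabilistic theorems we quote are the scalar law of the iterated logarithm and the inequalities of Chernoff, Hoeffding and Esséen.

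Several devices are borrowed. The differencing in Lemma 5.1 is a conditional form of the Weyl–Götze symmetrization [9]. Conditioning was used in [23] to split a characteristic function into independent factors, and direct estimates based on the form of a particular statistic are known for the Cramér–von Mises statistic [3]. Lemma 5.2 combines Bergström's expansion [4] with Landau–Kolmogorov interpolation. The reduction of the iterated logarithm to finite dimensions is standard [16, Chapter 8], and the choice of box size in the lower bound goes back to Roth [19]. Our contribution is the slab estimate and the short proof built on it.

Section 2 fixes the notation and writes the diaphony as a squared norm. Section 3 states the theorem, Section 4 concludes, and Section 5 gives the proofs.

## 2. Mathematical preliminaries and definitions

Throughout, $b\ge2$ and $d\ge1$ are integers and
$$B:=(b+1)^d\ge3 .$$
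The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$.

Let $k=\sum_{j\ge0}k^{(j)}b^j\in\mathbb N_0$ and $x=\sum_{j\ge1}x^{(j)}b^{-j}\in[0,1)$ be written in base $b$, with terminating expansions whenever possible. The Walsh functions are
$$\mathrm{wal}_k(x):=\exp\Big\{\frac{2\pi\mathrm i}{b}\sum_{j\ge0}k^{(j)}x^{(j+1)}\Big\},\qquad \mathrm{wal}_{\mathbf k}(\mathbf x):=\prod_{j=1}^d\mathrm{wal}_{k_j}(x_j).$$
They are orthonormal [7, Appendix A]. Put $r(0):=1$, $r(k):=b^{-2a}$ for $b^a\le k<b^{a+1}$, and $r(\mathbf k):=\prod_j r(k_j)$.

**Definition 2.1.** The *b-adic diaphony* $F_{b,N}\geq 0$ of $\mathcal P_N=\{\mathbf x_1,\dots,\mathbf x_N\}\subset[0,1)^d$ is given by
$$F^2_{b,N}(\mathcal P_N):=\sum_{\mathbf k\in\mathbb N_0^d\setminus\{\mathbf 0\}}w_{\mathbf k}\Big|\frac1N\sum_{h=1}^N\mathrm{wal}_{\mathbf k}(\mathbf x_h)\Big|^2,\qquad w_{\mathbf k}:=\frac{r(\mathbf k)}{B-1}.$$

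Let $I_j(x,y)$ equal $1$ if $x$ and $y$ have the same first $j$ digits, and $0$ otherwise. Summing over each digit of $k$ gives $\sum_{k<b^j}\mathrm{wal}_k(x)\overline{\mathrm{wal}_k(y)}=b^jI_j(x,y)$. Since $r(k)=(b^2-1)\sum_{j\ge1:\,b^j>k}b^{-2j}$, we get
$$\kappa(x,y):=\sum_{k\ge0}r(k)\,\mathrm{wal}_k(x)\overline{\mathrm{wal}_k(y)}=(b^2-1)\sum_{j\ge1}b^{-j}I_j(x,y).\tag{2.1}$$
This is a version of the closed formula in [11, 14]. It shows that $0\le\kappa\le b+1=\kappa(x,x)$, so that $\sum_{\mathbf k\ne\mathbf 0}w_{\mathbf k}=1$.

It also shows that $\kappa$ is self-similar. Let $M=b^m$, $s,s'\in\{0,\dots,M-1\}$ and $u,v\in[0,1)$. Splitting the last sum at $j=m$ gives
$$\kappa\Big(\frac{s+u}M,\frac{s'+v}M\Big)=A_{s,s'}+\frac{\mathbf 1\{s=s'\}}{M}\,\kappa(u,v),\tag{2.2}$$
where $A_{s,s'}$ does not depend on $u$ or $v$.

We now pass to the real functions $e_{\mathbf k}:=\operatorname{Re}\mathrm{wal}_{\mathbf k}+\operatorname{Im}\mathrm{wal}_{\mathbf k}$. Negating all digits of $\mathbf k$ modulo $b$ gives an index $\mathbf k^*$ with $\mathrm{wal}_{\mathbf k^*}=\overline{\mathrm{wal}_{\mathbf k}}$ and $r(\mathbf k^*)=r(\mathbf k)$. If $\mathbf k^*=\mathbf k$, then $e_{\mathbf k}=\mathrm{wal}_{\mathbf k}$. Otherwise $(e_{\mathbf k},e_{\mathbf k^*})$ is a unitary transform of $(\mathrm{wal}_{\mathbf k},\mathrm{wal}_{\mathbf k^*})$. Hence the $e_{\mathbf k}$, $\mathbf k\ne\mathbf 0$, are orthonormal, centered and bounded by $\sqrt2$. In the real Hilbert space $H:=\ell^2(\mathbb N_0^d\setminus\{\mathbf 0\})$, the vectors $V(\mathbf x):=(\sqrt{w_{\mathbf k}}\,e_{\mathbf k}(\mathbf x))_{\mathbf k\neq\mathbf 0}$ satisfy
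$$\langle V(\mathbf x),V(\mathbf y)\rangle=\frac{\prod_{j=1}^d\kappa(x_j,y_j)-1}{B-1},\qquad\|V(\mathbf x)\|=1,\tag{2.3}$$
and
$$NF^2_{b,N}(\mathcal P_N)=\|S_N\|^2,\qquad S_N:=\frac1{\sqrt N}\sum_{h=1}^NV(\mathbf x_h).\tag{2.4}$$

Finally, let $G:=(\sqrt{w_{\mathbf k}}\,\zeta_{\mathbf k})_{\mathbf k\ne\mathbf 0}$, where the $\zeta_{\mathbf k}$ are independent copies of a standard normal variable $\zeta$. For uniform $\mathbf x$, the vectors $V(\mathbf x)$ and $G$ are centered and have the same covariance. Jensen's inequality gives $\mathbb E\|G\|^{12}\le\mathbb E\zeta^{12}$.

## 3. Asymptotic properties

The following statement contains all of [21, Theorem 3.1].

**Theorem 3.1.** *Let $\mathcal P_N$ consist of the first $N$ terms of a sequence of independent uniform points in $[0,1)^d$.*

(i) *Almost surely, $F^2_{b,N}(\mathcal P_N)\to0$.*

(ii) *Almost surely,*
$$\limsup_{N\to\infty}\frac{NF^2_{b,N}(\mathcal P_N)}{\ln\ln N}=\frac2{B-1}.$$
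*Moreover, for every realization of the sequence,*
$$\liminf_{N\to\infty}\frac{N^2F^2_{b,N}(\mathcal P_N)}{(\ln N)^{d-1}}\ge\frac{(b-1)^d}{4b\,(d-1)!\,(\ln b)^{d-1}}.$$

(iii) *$NF^2_{b,N}(\mathcal P_N)$ converges in distribution to $X:=\sum_{a\ge0}\lambda_a\chi^2_a(N_a)$. Here the $\chi_a^2(N_a)$ are independent chi-squared variables with $N_a$ degrees of freedom, $\lambda_a=b^{-2a}/(B-1)$, $N_0=b^d-1$, and*
$$N_a=\sum_{\ell=1}^{\min\{d,a\}}\binom{a-1}{\ell-1}\binom d\ell b^{a+d-\ell}(b-1)^\ell\qquad(a\ge1).$$

(iv) *There is an absolute constant $C\geq 1$ such that, for all $N\ge1$,*
$$\sup_{x\in\mathbb R}\big|\mathbb P\{NF^2_{b,N}(\mathcal P_N)\le x\}-\mathbb P\{X\le x\}\big|\le\frac{CB^{28}}N.$$

*Remark 3.2.* (a) The bound in [21] is $e^{c_0+c_1(b+1)^{d/2}}(1.256(b+1))^d/N$, with absolute constants $c_0,c_1>0$. Since $B^{28}\le56!\,e^{\sqrt B}$, it follows from (iv) with $c_1=1$ and $c_0=\ln(56!\,C)$. The lower bound in (ii) is stated in [21] for prime $b$ only.

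(b) Some power of $B$ is needed in (iv). Take $N=\lfloor b^{d/2}\rfloor$. With probability at least $1/2$, no two points have the same first digit in every coordinate. On this event the statistic is constant, by (2.1) and (2.3). As $X$ has no atoms, the distance in (iv) is at least $1/4\ge b^{d/2}/(8N)$.

(c) We have not optimized the exponent $28$. General bounds for balls with power dependence on the eigenvalues are reviewed in [10, Section 2]. They build on the methods of Bentkus and Götze and may give a smaller exponent.

## 4. Conclusions

Formula (2.1) supplies both the lower bound and the rate. It writes the diaphony as a positive combination of Pearson statistics, which gives the lower bound. It also gives the self-similarity (2.2), which makes the characteristic function small at all the frequencies that the rate $1/N$ requires. The best power of $B$ in the rate is not determined here.

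## 5. Proofs

We use the following classical facts.

* *Iterated logarithm* [13]. If the $\xi_h$ are real, iid and centered with variance $\sigma^2<\infty$, then $\limsup_N(2N\ln\ln N)^{-1/2}\sum_{h\le N}\xi_h=\sigma$ almost surely.
* *Hoeffding's maximal inequality* [15]. If the $\xi_h$ are real, independent and centered with $|\xi_h|\le L$, then $\mathbb P\{\max_{m\le n}|\sum_{h\le m}\xi_h|\ge y\}\le2e^{-y^2/(2nL^2)}$ for $y>0$.
* *Chernoff's bound.* A binomial variable with mean $\nu$ is less than $\nu/2$ with probability at most $e^{-\nu/8}$.
* *Esséen's inequality* [8, Section XVI.3]. Suppose that two laws have characteristic functions $\psi_1,\psi_2$, and that the second has a density bounded by $L$. For every $T>0$, their distribution functions differ by at most $C\int_{-T}^T|\psi_1(t)-\psi_2(t)|\,|t|^{-1}\mathrm dt+CL/T$.

**Lemma 5.1.** *There are absolute constants $C_*,c_*>0$ such that the function*
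$$\varepsilon(t):=\min\big\{1,\;C_*\exp(-c_*\sqrt{|t|}/B^2)\big\}$$
*equals $1$ for $|t|\le1$ and has the following properties, for every $z\in H$.*

(a) *If $\beta\ge1/2$ and $t\in\mathbb R$, then $|\mathbb E\exp(\mathrm it\|z+\beta G\|^2)|\le\varepsilon(t)$.*

(b) *If $\mathbf x_1,\dots,\mathbf x_n$ are independent and uniform, $n\ge N/4$ and $|t|\le N$, then*
$$\Big|\mathbb E\exp\Big(\mathrm it\Big\|z+\frac1{\sqrt N}\sum_{h=1}^nV(\mathbf x_h)\Big\|^2\Big)\Big|\le\varepsilon(t).$$

*Proof of Lemma 5.1.* We take $C_*\ge e^{16c_*}$, so that $\varepsilon(t)=1$ when $\sqrt{|t|}\le16b$. By conjugation, it suffices to prove bounds of the form $C\exp(-c\sqrt t/B^2)$ for $t>(16b)^2$.

(a) For real $\alpha$ and $\theta$, the Gaussian integral gives
$$\big|\mathbb Ee^{\mathrm i\theta(\alpha+\zeta)^2}\big|=(1+4\theta^2)^{-1/4}\exp\Big(-\frac{2\theta^2\alpha^2}{1+4\theta^2}\Big)\le(1+4\theta^2)^{-1/4}.$$
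The coordinates of $G$ are independent, and coordinate $\mathbf k$ contributes such a factor with $\theta=t\beta^2w_{\mathbf k}$. For $\mathbf k=(k,0,\dots,0)$ with $1\le k\le\sqrt t$, we have $r(k)\ge k^{-2}\ge1/t$, so $\theta\ge1/(4B)$. Each of these $\lfloor\sqrt t\rfloor$ factors is at most $e^{-c/B^2}$ in modulus.

(b) *Cutting into slabs.* Let $M$ be the largest power of $b$ not exceeding $\sqrt t$, so that $M>\sqrt t/b>16$. Put $q:=\lfloor NM/(16t)\rfloor$. Since $M^2\le t\le N$, we have $q\ge1$ and
$$\frac{NM}{32t}\le q\le\frac{NM}{16t}\le\frac n{4M}.\tag{5.1}$$
Write the first coordinate of $\mathbf x_h$ as $(s_h+u_h)/M$. The label $s_h\in\{0,\dots,M-1\}$ identifies the *slab* containing $\mathbf x_h$, and $u_h$ is uniform on $[0,1)$ and independent of $s_h$.

The expected number of points in a slab is $n/M\ge\sqrt t/4$. By (5.1) and Chernoff's bound, the probability that some slab contains fewer than $2q$ points is at most $\sqrt t\,e^{-\sqrt t/32}\le Ce^{-c\sqrt t}$. We may therefore condition on the labels and assume that every slab contains at least $2q$ points. In each slab, color the first $q$ points red and the next $q$ blue.

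*Differencing.* Let $\mathbf u$ and $\mathbf v$ collect the variables $u_h$ of the red and the blue points respectively, and let $\mathbf u',\mathbf v'$ be independent copies. Write the exponential in (b) as $e^{\mathrm i\Phi(\mathbf u,\mathbf v)}$, suppressing the other variables. With those held fixed, two applications of the Cauchy–Schwarz inequality give
$$|\mathbb Ee^{\mathrm i\Phi}|^4\le\Big(\mathbb Ee^{\mathrm i(\Phi(\mathbf u,\mathbf v)-\Phi(\mathbf u',\mathbf v))}\Big)^2\le\mathbb Ee^{\mathrm i\Delta},$$
where $\Delta:=\Phi(\mathbf u,\mathbf v)-\Phi(\mathbf u',\mathbf v)-\Phi(\mathbf u,\mathbf v')+\Phi(\mathbf u',\mathbf v')$. By Jensen's inequality, $|\mathbb Ee^{\mathrm i\Phi}|^4\le\mathbb Ee^{\mathrm i\Delta}$ remains true when only the labels are fixed.

Let $\mathbf x'_h$ be $\mathbf x_h$ with $u_h$ replaced by its copy $u_h'$. Only the red–blue terms of the squared norm survive in $\Delta$:
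$$\Delta=\frac{2t}N\sum_{h\text{ red}}\ \sum_{\ell\text{ blue}}\big\langle V(\mathbf x_h)-V(\mathbf x_h'),\,V(\mathbf x_\ell)-V(\mathbf x_\ell')\big\rangle.$$
By (2.2) and (2.3), pairs in different slabs contribute zero, and
$$\Delta=\tau\sum_{s=0}^{M-1}Y_s,\qquad\tau:=\frac{2t}{NM(B-1)}.$$
Here $Y_s$ is the sum, over the $q^2$ red–blue pairs $(h,\ell)$ in slab $s$, of
$$\xi_{h\ell}:=\big[\kappa(u_h,u_\ell)-\kappa(u_h',u_\ell)-\kappa(u_h,u_\ell')+\kappa(u_h',u_\ell')\big]\prod_{j=2}^d\kappa(x_{h,j},x_{\ell,j}).$$
The $Y_s$ are iid. They are symmetric, because exchanging $\mathbf u$ and $\mathbf u'$ changes their sign. Thus
$$|\mathbb Ee^{\mathrm i\Phi}|^4\le(\mathbb E\cos\tau Y_0)^M.\tag{5.2}$$

*One slab.* We have $|\xi_{h\ell}|\le2B$. By (2.1) and orthonormality, the bracket in $\xi_{h\ell}$ has mean square $4\sum_{k\ge1}r(k)^2\ge4(b-1)$. The other factors have mean $1$, and all the factors are independent. Hence $\sigma^2:=\mathbb E\xi_{h\ell}^2\ge b$.

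Exchanging $u_h$ with $u_h'$, or $u_\ell$ with $u_\ell'$, changes the sign of $\xi_{h\ell}$. So a product of these variables has mean zero whenever some index occurs in it exactly once. Among the quadruples drawn from $q$ indices, at most $3q^2$ have no index occurring exactly once. With Hölder's inequality, this gives
$$\mathbb EY_0^2=q^2\sigma^2,\qquad\mathbb EY_0^4\le(3q^2)^2\,\mathbb E\xi_{h\ell}^4\le36q^4B^2\sigma^2.$$
By (5.1) and $B\ge3$, the number $\theta:=\tau q$ satisfies $1/16\le\theta B\le3/16$. The inequalities $1-y^2/2\le\cos y\le1-y^2/2+y^4/24$ now yield
$$0\le\mathbb E\cos\tau Y_0\le1-\frac{\theta^2\sigma^2}2\,(1-3\theta^2B^2)\le1-\frac b{1024B^2}.$$
Since $Mb>\sqrt t$, the right side of (5.2) is at most $\exp(-\sqrt t/(1024B^2))$. ∎

**Lemma 5.2.** *Let the points be independent and uniform. For $N\ge4$ and $|t|\le N$,*
$$\big|\mathbb Ee^{\mathrm it\|S_N\|^2}-\mathbb Ee^{\mathrm it\|G\|^2}\big|\le\frac{C\eta}N,\qquad\text{where }\eta:=(|t|+|t|^7)\,\varepsilon(t)^{1/7}.$$

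*Proof of Lemma 5.2.* Put $g(z):=e^{\mathrm it\|z\|^2}$, and let $\mu$ and $\gamma$ be the laws of $V(\mathbf x_1)/\sqrt N$ and $G/\sqrt N$. Let $Z$ be any sum of $N-1$ or $N-2$ independent vectors, each with law $\mu$ or $\gamma$, and set $f(z):=\mathbb Eg(z+Z)$. One of the two laws occurs at least $N/4$ times. Conditioning on the summands of the other kind and applying Lemma 5.1, we get $|f|\le\varepsilon(t)$ on $H$.

*The derivatives of $f$ are also small.* We claim that
$$\|D^jf(z)\|\le C\eta\,(1+\|z\|)^7\qquad(1\le j\le6).\tag{5.3}$$
By polarization, it suffices to bound derivatives along a single unit vector $v$.

First, $\mathbb E\|Z\|^8\le C$. Indeed, in the expansion of $\langle Z,Z\rangle^4$, a term in which some summand occurs exactly once has mean zero. There are at most $CN^4$ other terms, and each has mean at most $CN^{-4}$. Differentiating $g(z+sv)=g(z)\exp(2\mathrm its\langle z,v\rangle+\mathrm its^2)$ in $s$, replacing $z$ by $z+Z$ and taking expectations, we obtain
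$$\|D^jf(z)\|\le C(|t|+|t|^7)(1+\|z\|)^7\qquad(1\le j\le7).\tag{5.4}$$
This proves (5.3) for $|t|\le1$, where $\varepsilon(t)=1$.

For $|t|>1$, put $\rho:=\varepsilon(t)^{1/7}\le1$. Apply Taylor's formula to $f(z+s\rho v)$, using $|f|\le\rho^7$ and (5.4) with $j=7$. For $0\le s\le1$ it gives
$$\Big|\sum_{j=0}^6\frac{\rho^jD^jf(z)[v,\dots,v]}{j!}\,s^j\Big|\le C\rho^7|t|^7(1+\|z\|)^7.$$
The coefficients of a polynomial of degree at most $6$ are bounded by $C$ times its maximum modulus on $[0,1]$. Dividing the $j$th coefficient by $\rho^j\ge\rho^6$ proves (5.3).

*Replacing the summands.* Put $\delta:=\mu-\gamma$ and write convolution as a product. Telescoping gives $\mu^N-\gamma^N=\delta\sum_{m=0}^{N-1}\mu^m\gamma^{N-1-m}$. Applying the same identity to each $\mu^m-\gamma^m$ gives
$$\mu^N-\gamma^N=N\delta\gamma^{N-1}+\sum_{n=0}^{N-2}(N-1-n)\,\delta^2\mu^n\gamma^{N-2-n}.\tag{5.5}$$
We must bound the integral of $g$ against (5.5). Since $\mu$ and $\gamma$ have the same mean and covariance, $\delta$ annihilates continuous polynomials of degree at most $2$. Also,
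$$\int\|z\|^j(1+\|z\|)^7\,(\mu+\gamma)(\mathrm dz)\le CN^{-j/2}\qquad(j=3,4).\tag{5.6}$$

The first term of (5.5) contributes $N\int f\,\mathrm d\delta$, where $Z$ has law $\gamma^{N-1}$. This $f$ is even, so its Taylor polynomial of order $3$ at the origin has no cubic term and is annihilated by $\delta$. By (5.3) and (5.6) with $j=4$, the contribution is at most $N\cdot C\eta N^{-2}$ in modulus.

For the other terms, let $Z$ have law $\mu^n\gamma^{N-2-n}$. Taylor's formula of order $2$, applied first in $y$ and then in $z$, shows that $\iint f(y+z)\,\delta(\mathrm dy)\,\delta(\mathrm dz)$ equals
$$\iint\!\int_0^1\!\!\int_0^1\frac{(1-s)^2(1-s')^2}4\,D^6f(sy+s'z)[y,y,y,z,z,z]\,\mathrm ds\,\mathrm ds'\,\delta(\mathrm dy)\,\delta(\mathrm dz).$$
By (5.3), (5.6) and $1+\|sy+s'z\|\le(1+\|y\|)(1+\|z\|)$, this is at most $C\eta N^{-3}$ in modulus. The coefficients $N-1-n$ sum to less than $N^2$, and the lemma follows. ∎

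*Proof of Theorem 3.1.* (i) This follows from the first statement of (ii).

(ii) Put $T_N:=S_N/\sqrt{2\ln\ln N}$ for $N\ge8$. By (2.4), we must show that $\limsup\|T_N\|^2=\lambda_0$, where $\lambda_0=1/(B-1)=\max_{\mathbf k}w_{\mathbf k}$. For each unit vector $v\in H$, the scalar law of the iterated logarithm gives, almost surely,
$$\limsup_N\langle T_N,v\rangle=\Big(\sum_{\mathbf k}w_{\mathbf k}v_{\mathbf k}^2\Big)^{1/2}\le\sqrt{\lambda_0}.$$
Equality holds for the basis vector of index $(1,0,\dots,0)$, so $\limsup\|T_N\|^2\ge\lambda_0$.

For the reverse inequality, let $J$ be a finite set of indices. Apply the last display to finer and finer finite nets of the unit sphere of $\mathbb R^J$. This shows that the coordinates in $J$ contribute at most $\lambda_0$ to $\limsup\|T_N\|^2$. Hence, almost surely,
$$\limsup_N\|T_N\|^2\le\lambda_0+\sum_{\mathbf k\notin J}w_{\mathbf k}R_{\mathbf k},\qquad R_{\mathbf k}:=\sup_{N\ge8}\frac{\big(\sum_{h\le N}e_{\mathbf k}(\mathbf x_h)\big)^2}{2N\ln\ln N}.$$
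Hoeffding's inequality on the blocks $e^j\le N<e^{j+1}$, $j\ge2$, gives $\mathbb P\{R_{\mathbf k}>y\}\le2\sum_{j\ge2}j^{-y/6}$. Integrating over $y\ge12$ shows that $\mathbb ER_{\mathbf k}\le C$. Thus $\sum w_{\mathbf k}R_{\mathbf k}$ converges almost surely, and letting $J$ increase to the whole index set proves the first statement.

For the second statement, let $\mathbf j\in\mathbb N^d$ and $|\mathbf j|:=j_1+\dots+j_d$. Divide the cube into $b^{|\mathbf j|}$ boxes with sides $b^{-j_1},\dots,b^{-j_d}$, and let $Q_{\mathbf j}$ be the sum of the squared numbers of points in these boxes. From (2.1), (2.3), (2.4) and $(b^2-1)^d\sum_{\mathbf j}b^{-2|\mathbf j|}=1$, we get
$$N^2F^2_{b,N}(\mathcal P_N)=\frac{(b^2-1)^d}{B-1}\sum_{\mathbf j\in\mathbb N^d}b^{-2|\mathbf j|}\big(b^{|\mathbf j|}Q_{\mathbf j}-N^2\big).$$
Every summand is nonnegative by the Cauchy–Schwarz inequality. Choose $m$ with $2N\le b^m<2bN$. Since $Q_{\mathbf j}\ge N$, each summand with $|\mathbf j|=m$ is at least $N/(2b^m)\ge1/(4b)$. Therefore
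$$N^2F^2_{b,N}(\mathcal P_N)\ge\frac{(b-1)^d}{4b}\binom{m-1}{d-1},$$
and $m\sim\ln N/\ln b$ gives the claim.

(iii) Define $a(\mathbf k)$ by $r(\mathbf k)=b^{-2a(\mathbf k)}$. As formal power series,
$$\sum_{\mathbf k\in\mathbb N_0^d}y^{a(\mathbf k)}=\Big(b+(b-1)\frac{by}{1-by}\Big)^d=\sum_{\ell=0}^d\binom d\ell b^{d-\ell}(b-1)^\ell\Big(\frac{by}{1-by}\Big)^\ell.$$
The constant term is $b^d$. For $a,\ell\ge1$, the coefficient of $y^a$ in $(by/(1-by))^\ell$ is $b^a\binom{a-1}{\ell-1}$. So exactly $N_a$ nonzero indices have $w_{\mathbf k}=\lambda_a$, and $\|G\|^2$ has the law of $X$. The convergence follows from (iv), whose proof uses only this identification.

(iv) We may assume $N\ge4$. By Lemma 5.1(a) and Fourier inversion, $X$ has a density bounded by $\int_{\mathbb R}\varepsilon(t)\,\mathrm dt$. Apply Esséen's inequality with $T=N$, together with (2.4) and Lemma 5.2. Since $\varepsilon\le\varepsilon^{1/7}$, the distance in (iv) is at most
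$$\frac CN\int_{\mathbb R}(1+t^6)\,\varepsilon(t)^{1/7}\,\mathrm dt\le\frac CN\int_0^\infty(1+t^6)\,e^{-c\sqrt t/B^2}\,\mathrm dt\le\frac{CB^{28}}N,$$
where the last step is the substitution $t=B^4s$. ∎
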